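# Bounded Predictions, Bounded Weights: Optimal Rule Boosting Approaches Every Bounded $k$-Rule Ensemble in $k^{O(\log\log k)}$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rule boosting with an optimal base learner adds the best possible rule in every round. This leaves open how many rounds it needs to catch up with the best ensemble of $k$ jointly chosen rules. Known guarantees depend on the weights of that ensemble or on the correlations between rules. Here, we prove a guarantee that depends only on the range of its predictions. Our main insight is that every ensemble of $k$ threshold rules with predictions in $[-B,B]$ can be rewritten with at most $k^2$ rules of total weight $B\,k^{O(\log\log k)}$, for any number of real-valued features and any rule length. Consequently, on every dataset, optimal rule boosting comes within $\varepsilon$ of the training risk of every such ensemble after $B^2k^{O(\log\log k)}\,\mathrm{poly}(1/\varepsilon)$ rounds, for a fixed scale of loss and regularization. This holds for the squared loss and, with sufficient regularization, for all convex losses of bounded curvature. The predictions have to be bounded on all combinations of observed feature values. If they are bounded only on the training points, exponentially many rounds can be necessary.

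## 1 Introduction

An additive rule ensemble is comprehensible only while it is small. The natural goal of a rule learner is therefore the most accurate ensemble of a given size $k$. Boley, Teshuva, Le Bodic, and Webb [5] showed that each individual round of gradient boosting can be solved optimally in practice, and they named the joint optimization of all rules as the next goal. This raises the question of how much is lost by fitting optimal rules one at a time.

The difficulty is cancellation. Jointly chosen rules can carry large weights that almost neutralize each other, so that no single rule looks useful to the base learner. For instance, the statement "at most one of $d$ binary features is active" is the ensemble
$$\sum_{j}\prod_{i\ne j}(1-x_i)-(d-1)\prod_i(1-x_i).$$
It has a weight of size $d-1$, although it only predicts $0$ or $1$. For general collections of $k$ binary basis functions, such effects can force weights exponential in $k$.

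This paper shows that conjunctions of threshold conditions behave much better: (i) *an ensemble with bounded predictions never needs more than almost polynomial weights*, and therefore (ii) *optimal rule boosting catches up with it after almost polynomially many rounds*, for the squared loss and for sufficiently regularized convex losses of bounded curvature. Neither statement involves the number of features, the length of the rules, or the distribution of the inputs. "Bounded" refers to a product set containing the data, and we show that the data alone are not enough.

### 1.1 Related Work

*Rule ensembles* are commonly fitted by $\ell_1$-regularized selection from a candidate set [11] or by gradient boosting [7, 10], more recently with optimal base learners [5] and weight correction [21]. The classical analyses of such stagewise methods take one of two forms. *Weight-based bounds* [2, 9, 16, 17] give a number of rounds polynomial in the total weight of the comparator. *Sparsity-based bounds* [8, 19] refer to its size, but require incoherence or restricted eigenvalue conditions. Rules violate these conditions, because already $q$, $qp$, and $q(1-p)$ are linearly dependent. We use the first type of analysis and supply the missing bound on the weight.

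Bounds of this kind have been studied for *monotone conjunctions of $d$ binary features*, where every function has a unique representation. For Boolean functions with $k$ monomials, the decision trees of Knop, Lovett, McGuire, and Yuan [14] give total weight $d^{O(\log^5k)}$. The restriction method of Chattopadhyay, Dahiya, and Lovett [6] gives $d^{O(\log^2k)}$. The inclusion–exclusion formulas of Goaoc et al. [12] solve a dual problem with size $k^{O(\log^2d)}$. Our bound is smaller and does not depend on $d$. It also covers negations and real thresholds, for which representations are not unique and the rules themselves have to be changed.

Separating $k$ terms by recursively splitting on coordinates is familiar from *population recovery* [20]. In that area, Lovett and Zhang [15] proved a bound of the same form $k^{O(\log\log k)}$ for a different quantity, the effect of noise on functions with small support. Our exponential lower bound adapts the modular constructions known from *threshold circuits* [13, 18].

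### 1.2 Contributions

Throughout, let
$$W(k)=k^{\,2+2\lceil\log_2\log_2(2k)\rceil}.$$

1. We show that every ensemble of $k$ threshold rules that is bounded by $B$ on a product set can be rewritten on that set with at most $k^2$ rules of total weight at most $B\,W(k)$ (Thm. 3.1). For categorical features with arbitrary subset conditions, we obtain the weaker bound $B\,(dk)^{O(\log k)}$ (Prop. 3.4).
2. We derive a distribution-free guarantee for optimal rule boosting relative to all such ensembles, for the losses stated above (Thm. 4.1). For the logistic loss we transfer it to the prediction risk (Cor. 4.2).
3. We show that a superlinear number of rounds is unavoidable, and that boundedness on the training points alone permits an exponential number (Sec. 5).

We count rounds, that is, rules. We make no claim about the time needed to find an optimal rule, and we leave open whether $W(k)$ can be replaced by a polynomial.

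## 2 Gradient Rule Boosting

### 2.1 Predictive Modeling

We are given **training data** $(x_1,y_1),\dots,(x_n,y_n)$ with $x_i\in\mathbb R^d$ and a non-negative **loss function** $l(y,s)$. The loss is twice differentiable in the score $s$ with $0\le l''\le\beta$. Examples are the **squared loss** $(y-s)^2$ with $\beta=2$ and the **logistic loss** $\ln(1+e^{-ys})$, $y=\pm1$, with $\beta=1/4$. The **empirical risk** of a model $f$ is
$$\hat L(f)=\frac1n\sum_{i=1}^n l(y_i,f(x_i)).$$
For randomly sampled data, $L(f)$ denotes the expected loss on a new point.

### 2.2 Additive Rule Ensembles

A **query** $q$ is a conjunction of any number of propositions $x^{(j)}\le t$ and $x^{(j)}>t$. Equivalently, it is the indicator of an axis-parallel box. Its **extent** is $I(q)=\{i:q(x_i)=1\}$. A **$k$-rule ensemble** is a sum $\sum_i w_iq_i$ of at most $k$ weighted queries, and $\sum_i|w_i|$ is its **total weight**.

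A **product set** is a non-empty set $G=G_1\times\dots\times G_d\subseteq\mathbb R^d$. The smallest one that contains the training inputs is the **data grid**, in which $G_j$ consists of the observed values of feature $j$.

### 2.3 Objective Function

We consider second-order boosting as in [5, 7]. It starts from $f_0=0$. In round $t$, let $g_i$ and $h_i$ be the first and second derivative of $l(y_i,\cdot)$ at $f_{t-1}(x_i)$. Write $g(q)$ and $h(q)$ for their sums over $I(q)$. **Optimal rule boosting** sets $f_t=f_{t-1}+w_tq_t$, where $q_t$ maximizes
$$\mathrm{obj}(q)=\frac{g(q)^2}{2n(\lambda+h(q))}$$
over all queries with non-empty extent, and $w_t=-g(q_t)/(\lambda+h(q_t))$.

We call the regularization parameter $\lambda\ge0$ **safe** if the loss is the squared loss or if $\lambda\ge\beta n>0$. In both cases, in every round,
$$\lambda+h(q)\ge\beta|I(q)|\quad\text{for all } q. \tag{2.1}$$

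## 3 Small Weights for Bounded Ensembles

In this section, we prove our main structural result.

**Theorem 3.1.** *Let $f$ be a $k$-rule ensemble with $|f|\le B$ on a product set $G\subseteq\mathbb R^d$. Then $f$ agrees on $G$ with an ensemble of at most $k^2$ rules and total weight at most $B\,W(k)$.*

The proof has two steps. We first exchange the rules of $f$ for rules whose weights are mixed differences of $f$. A mixed difference is a signed sum of $2^d$ predictions, so this alone gives a bound exponential in $d$. We then use the small number of rules to remove the dependence on $d$.

The thresholds occurring in $f$ cut each $G_j$ into finitely many consecutive non-empty pieces, and every run of consecutive pieces can be selected by threshold propositions. After numbering the pieces and dropping the rules that miss $G$, we may therefore assume that
$$G=\prod_{j=1}^d\{1,\dots,m_j\}.$$
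The queries are then the integer boxes $\prod_j(a_j,b_j]$ with $0\le a_j<b_j\le m_j$. We extend all functions by zero to $\mathbb Z^d$.

### 3.1 Exchanging the Rules

For $v\in\mathbb Z^d$, define the **jump** of $f$ at $v$ as
$$\Delta f(v)=\sum_{z\in\{0,1\}^d}(-1)^{d-|z|}f(v+z),$$
where $|z|$ is the number of ones in $z$. Expanding every box into orthants would produce weights of this form, but up to $2^dk$ rules. We avoid this growth by anchoring the intervals of each feature at their most frequent endpoint.

**Lemma 3.2.** *Every $k$-rule ensemble $f$ equals an ensemble of at most $k^2$ rules in which each weight has the form $\pm\Delta f(v)$.*

*Proof.* We use induction on $d$. The case $k=0$ is trivial. For $d=0$ the function is a constant, which equals its jump and needs one rule.

For $d\ge1$, write inputs as $(x,a)$ with $x\in\mathbb Z^{d-1}$. For $t\in\{0,\dots,m_d\}$, let
$$f^t(x)=f(x,t+1)-f(x,t).$$
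A rule contributes to $f^t$ only if $t$ is one of the two endpoints of its last interval. If $k_t$ is the number of these rules, then $f^t$ is a $k_t$-rule ensemble in $d-1$ features, and $\sum_tk_t\le2k$.

By telescoping, $f(x,a)=\sum_tf^t(x)\mathbf 1(a>t)$ and $\sum_tf^t=0$. Choosing $s$ with maximal $k_s$, we obtain
$$f(x,a)=\sum_{t\ne s}f^t(x)\,\bigl(\mathbf 1(a>t)-\mathbf 1(a>s)\bigr).$$
Up to sign, each bracket is the indicator of the interval with endpoints $s$ and $t$. We now apply the induction hypothesis to every $f^t$ with $t\neq s$. The resulting weights have the form $\pm\Delta f^t(v)=\pm\Delta f(v,t)$, and the number of rules is at most
$$\sum_{t\ne s}k_t^2\le k_s(2k-k_s)\le k^2. \qquad\square$$

This construction takes polynomial time, because each of its $d$ levels contains at most $k^2$ rules. Moreover, all jumps of a box lie in $\{-1,0,1\}$. Hence,
$$|\Delta f(v)|\le\text{total weight of any representation of } f, \tag{3.1}$$
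and the construction finds the minimum total weight up to a factor of $k^2$.

### 3.2 Bounding the Jumps

A jump depends only on the function $z\mapsto f(v+z)$ on $\{0,1\}^d$. On this cube, every box either vanishes or becomes the indicator of a **subcube**, that is, of a set that fixes some variables and leaves the others free.

For $\varphi:\{0,1\}^d\to\mathbb R$, let $\varphi_0$ and $\varphi_1$ be the functions obtained by fixing the last variable to $0$ and to $1$. For $\theta\in[0,1]$, we define the **discounted norm** by $N_\theta(\varphi)=|\varphi|$ for $d=0$ and otherwise by
$$N_\theta(\varphi)=\max\Bigl\{N_\theta(\varphi_0),\;N_\theta(\varphi_1),\;\frac{N_\theta(\varphi_1-\varphi_0)}{1+\theta}\Bigr\}.$$
By induction on $d$, each $N_\theta$ satisfies the triangle inequality, and
$$N_1(\varphi)=\max_z|\varphi(z)|,\qquad N_0(\varphi)\ge\Bigl|\sum_z(-1)^{d-|z|}\varphi(z)\Bigr|. \tag{3.2}$$
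Thus, these norms lead from the quantity that we control to the quantity that we need. The key observation is that the discount can be squared at a cost that does not depend on $d$.

**Lemma 3.3.** *Let $\varphi$ be a linear combination of $k$ subcube indicators, and let $\theta\in(0,1]$. Then*
$$N_\eta(\varphi)\le k^2N_\theta(\varphi)$$
*holds for $\eta=\theta^2/4$. If $\theta k\le2$, it also holds for $\eta=0$.*

*Proof.* We fix $\theta$ and $\eta$ and use induction on $d$, for all admissible $k$ at once. Note that the condition $\theta k\le2$ is preserved when $k$ decreases. The cases $d=0$ and $k=0$ are immediate.

Let $k_0$, $k_1$, and $k_*$ be the numbers of subcubes that fix the last variable to $0$, fix it to $1$, and leave it free. Write $N=N_\theta(\varphi)$. For $b\in\{0,1\}$, the function $\varphi_b$ involves $k_b+k_*$ subcubes, so
$$N_\eta(\varphi_b)\le(k_b+k_*)^2N\le k^2N. \tag{3.3}$$
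It remains to show that $N_\eta(\varphi_1-\varphi_0)\le(1+\eta)k^2N$.

First, assume $k_*\ge\theta k/2$. The subcubes that leave the last variable free cancel in $\varphi_1-\varphi_0$, so this difference involves only $k-k_*$ subcubes. By induction and the definition of $N_\theta$,
$$N_\eta(\varphi_1-\varphi_0)\le(k-k_*)^2(1+\theta)N\le(1-\theta/2)^2(1+\theta)\,k^2N\le k^2N.$$
The last step uses $(1-\theta/2)^2\le e^{-\theta}$ and $1+\theta\le e^\theta$.

Second, assume $k_*<\theta k/2$. By the triangle inequality and (3.3),
$$N_\eta(\varphi_1-\varphi_0)\le\bigl((k_0+k_*)^2+(k_1+k_*)^2\bigr)N=(k^2+k_*^2-2k_0k_1)N.$$
Hence, it suffices that $k_*^2\le\eta k^2$. For $\eta=\theta^2/4$, this is the case assumption. If $\theta k\le2$, the case assumption forces $k_*=0$, so it also holds for $\eta=0$. $\square$

*Proof of Theorem 3.1.* For $k=1$ the given rule suffices, so let $k\ge2$. Set $J=\lceil\log_2\log_2(2k)\rceil\ge1$ and $\theta_j=4^{1-2^j}$. Then
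$$\theta_0=1,\qquad\theta_{j+1}=\theta_j^2/4,\qquad\theta_{J-1}=4\cdot2^{-2^J}\le2/k.$$
Fix $v$ and let $\varphi(z)=f(v+z)$. This function combines at most $k$ subcubes and is bounded by $B$. We apply Lemma 3.3 once with $\eta=0$ and then $J-1$ times with $\eta=\theta^2/4$. Together with (3.2), this gives
$$|\Delta f(v)|\le N_0(\varphi)\le k^2N_{\theta_{J-1}}(\varphi)\le\dots\le k^{2J}N_1(\varphi)\le k^{2J}B.$$
The ensemble of Lemma 3.2 therefore has total weight at most $k^2\cdot k^{2J}B=B\,W(k)$. $\square$

### 3.3 Categorical Features

Binary and ordinal features are covered by Thm. 3.1. For unordered features, one may instead allow **subset queries** $\prod_j\mathbf 1(x^{(j)}\in A_j)$ with arbitrary sets $A_j$. These have no endpoints to anchor, but a different recursion gives a quasi-polynomial bound.

**Proposition 3.4.** *Let $f$ be a combination of $k\ge1$ subset queries on a product of $d\ge1$ finite sets, with $|f|\le B$ everywhere. Then $f$ is a combination of subset queries with total weight at most $B\,(5dk)^{1+\log_{3/2}k}$.*

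*Proof.* Let $\omega(k,d)$ be the supremum of the required total weight for $B=1$. It is non-decreasing in both arguments, with $\omega(0,d)=0$ and $\omega(k,0)\le1$.

Call a value $a$ of the last feature frequent if more than $2k/3$ of the queries accept it. Fix a frequent value $a_0$ if there is one. Let $r_a=f(\cdot,a)-f(\cdot,a_0)$ for frequent $a$, and $r_a=f(\cdot,a)$ otherwise. Each $r_a$ is bounded by $2$. It involves at most $2k/3$ queries, since two frequent values are treated differently by fewer than $k/3+k/3$ of them.

The functions $r_a$ span a space of dimension $s\le k$. Among them, choose a basis $r_{a_1},\dots,r_{a_s}$ of maximal absolute determinant (a barycentric spanner [1]). By Cramer's rule, $r_a=\sum_ic_i(a)r_{a_i}$ with $|c_i(a)|\le1$. Thus,
$$f(x,a)=\mathbf 1(a\text{ frequent})\,f(x,a_0)+\sum_{i=1}^sc_i(a)\,r_{a_i}(x),$$
where the first term is absent if no value is frequent.

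Decomposing its positive and negative part into level sets writes each $c_i$ as a combination of subset indicators with total weight at most $2$. It follows that
$$\omega(k,d)\le\omega(k,d-1)+4k\,\omega(\lfloor2k/3\rfloor,d-1).$$
Iterating over $d$ gives $\omega(k,d)\le5dk\max\{1,\omega(\lfloor2k/3\rfloor,d)\}$. After at most $1+\log_{3/2}k$ applications of this inequality, the first argument is zero. $\square$

## 4 A Distribution-Free Guarantee

We now combine Thm. 3.1 with a potential argument of the type used in [9, 16]. The algorithm knows neither $k$ nor $B$, so a single run satisfies the following bound for all comparators at once.

**Theorem 4.1.** *Run optimal rule boosting with safe $\lambda$ on any dataset. Let $f^*$ be any $k$-rule ensemble with $|f^*|\le B$ on the data grid, and let $\varepsilon>0$. Then $\hat L(f_T)\le\hat L(f^*)+\varepsilon$ whenever*
$$T\ \ge\ (\beta+\lambda/n)\,\hat L(0)^6\,\frac{B^2\,W(k)^2}{\varepsilon^7}.$$
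*If all weights are refitted to a minimizer of $\hat L$ after each round (assuming that one exists), then $T\ge2(\beta+\lambda/n)B^2W(k)^2/\varepsilon$ suffices.*

*Proof.* By Thm. 3.1, we may assume that $f^*$ has total weight at most $B\,W(k)$. Define
$$\nu(q)^2=\frac{\lambda+\beta|I(q)|}{n}\quad\text{and, in round } t,\quad\sigma_t(q)^2=\frac{\lambda+h(q)}{n}.$$
From $0\le h_i\le\beta$ and (2.1), we have $\sigma_t\le\nu\le\sqrt2\,\sigma_t$. Let $u_t=\sqrt{2\,\mathrm{obj}(q_t)}$. The optimality of $q_t$ and the identity $|w_t|=u_t/\sigma_t(q_t)$ give
$$|g(q)|/n\le u_t\,\nu(q)\ \text{ for all } q,\qquad|w_t|\,\nu(q_t)\le\sqrt2\,u_t. \tag{4.1}$$

Let $\delta_t=\hat L(f_t)-\hat L(f^*)$. By Taylor's theorem and (2.1),
$$\delta_t\le\delta_{t-1}+\frac{w_t\,g(q_t)}{n}+\frac{w_t^2(\lambda+h(q_t))}{2n}=\delta_{t-1}-\frac{u_t^2}{2}. \tag{4.2}$$
Set $b_0=B\,W(k)\sqrt{\beta+\lambda/n}$ and $b_t=b_{t-1}+\sqrt2\,u_t$. We use convexity of the loss and then apply (4.1) to every rule of $f_{t-1}$ and $f^*$, which yields
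$$\delta_{t-1}\le\frac1n\sum_ig_i\bigl(f_{t-1}(x_i)-f^*(x_i)\bigr)\le u_tb_{t-1}. \tag{4.3}$$

Suppose that $\delta_T>\varepsilon$. Then $\delta_t>\varepsilon$ for all $t\le T$, and $b_0>0$. With $\rho_t=u_t/b_{t-1}$, inequalities (4.2) and (4.3) give
$$\delta_t\le\delta_{t-1}e^{-\rho_t/2},\qquad b_t\le b_{t-1}e^{\sqrt2\rho_t}.$$
Since $3/2>\sqrt2$, the product $\delta_t^3b_t$ does not increase. Therefore, (4.3) implies $u_t\ge\delta_{t-1}^4/(\delta_0^3b_0)$, and (4.2) becomes
$$\delta_t\le\delta_{t-1}(1-c\,\delta_{t-1}^7)\quad\text{with}\quad c=\frac{1}{2\delta_0^6b_0^2}.$$
It follows that $\delta_t^{-7}\ge\delta_{t-1}^{-7}+7c$, so $T<2\delta_0^6b_0^2/(7\varepsilon^7)$. As $\delta_0\le\hat L(0)$, this proves the first claim.

With refitting, (4.2) remains valid, and $\sum_ig_if_{t-1}(x_i)=0$ by the optimality of the weights. Thus, (4.3) holds with $b_0$ in place of $b_{t-1}$. As long as $\delta_t>0$, this gives $1/\delta_t\ge1/\delta_{t-1}+1/(2b_0^2)$, which proves the second claim. $\square$

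The proof uses nothing about the queries beyond the weight bound. It therefore applies equally to boosting over subset queries, with the bound of Prop. 3.4 in place of $B\,W(k)$.

The guarantee also carries over to unseen data. We state this for classification.

**Corollary 4.2.** *Let the data be drawn independently from any distribution on $\mathbb R^d\times\{-1,1\}$, and let $f^*$ be a $k$-rule ensemble with $|f^*|\le B$ on $\mathbb R^d$. For $\varepsilon,\delta\in(0,1)$, run optimal rule boosting with the logistic loss and $\lambda=n/4$ for $T=\lceil B^2W(k)^2/\varepsilon^7\rceil$ rounds. There is an absolute constant $C$ such that, if $n\ge C\,T(d+\ln(1/\delta))/\varepsilon^2$, then $L(f_T)\le L(f^*)+2\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Here $\sigma_t\ge1/2$, so $|w_t|\le2u_t$. By (4.2), $\sum_tu_t^2\le2\ln2$. Hence, $f_T$ has total weight at most $R=3\sqrt T$. By Thm. 3.1, so does a representation of $f^*$.

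Boxes have VC dimension at most $2d$, and the loss is 1-Lipschitz. The standard Rademacher bound [3] thus shows that, with probability at least $1-\delta$,
$$|L(f)-\hat L(f)|=O\Bigl(R\sqrt{(d+\ln(1/\delta))/n}\Bigr)$$
for all ensembles $f$ of total weight at most $R$. For large enough $C$, this is at most $\varepsilon/2$, and Thm. 4.1 completes the proof. $\square$

## 5 Limits of the Guarantee

In this section we examine how far these results can be strengthened. The lower bounds on the number of rounds use the following observation.

**Lemma 5.1.** *Let $y_i\in\{-1,1\}$, and suppose that $|\sum_iy_iq(x_i)|\le\gamma n$ for all queries $q$. Then, for the squared loss and any $\lambda\ge0$, optimal rule boosting needs at least $1/(16\gamma)$ rounds to reach $\hat L\le1/2$.*

*Proof.* Let $p_t=|I(q_t)|/n$. Round $t$ reduces the risk by at least $w_t^2p_t$, so $\sum_tw_t^2p_t\le1$. Moreover,
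$$\frac1n\Bigl|\sum_iy_iq_t(x_i)\Bigr|\le\min\{\gamma,p_t\}\le\sqrt{\gamma p_t}.$$
By the Cauchy–Schwarz inequality, $\frac1n\sum_iy_if_T(x_i)\le\sqrt{\gamma T}$. Hence, $\hat L(f_T)\ge1-2\sqrt{\gamma T}$. $\square$

**The overhead is superlinear.** Consider the noise-free version of the parity problem in [5], with one training point for each element of $\{0,1\}^m$ and $m$ even. Parity is known to need far fewer than $2^m$ conjunctions [4]. Indeed, multiplying out $m/2$ copies of
$$(1-2a)(1-2b)=2ab+2(1-a)(1-b)-1$$
gives an exact ensemble with $k=3^{m/2}$ rules and $B=1$. On the other hand, Lemma 5.1 applies with $\gamma=2^{-m}$. Boosting thus needs at least $k^{\log_34}/16$ rounds to reach risk $1/2$.

**Boundedness on the data is not enough.** The data grid in Thm. 4.1 cannot be replaced by the training inputs. The following result is proved in Appendix A.

**Theorem 5.2.** *For infinitely many $k$, there is a dataset with labels $\pm1$ that is fitted exactly by $k$ rules with at most one condition each, but on which optimal rule boosting with the squared loss and any $\lambda\ge0$ needs $2^{\Omega(k)}$ rounds to reach $\hat L\le1/2$.*

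**Polynomial weights would settle a lattice problem.** Take a lattice with $k\ge2$ elements and Möbius function $\mu$. Introduce a binary feature $x_a$ for each element $a\ne\hat0$. The $k$-rule ensemble
$$\sum_c\mu(c,\hat1)\prod_{a\not\le c}(1-x_a)$$
equals $1$ if the active features have join $\hat1$, and $0$ otherwise. Only the term $c=\hat0$ involves all features, so the jump across the cube is $\pm\mu(\hat0,\hat1)$. By (3.1), every representation has total weight at least $|\mu(\hat0,\hat1)|$.

For subspace lattices this quantity can be as large as $k^{2-o(1)}$, so the exponent in Thm. 3.1 cannot be less than $2$. Conversely, a polynomial version of Thm. 3.1 would bound the Möbius function of every lattice by a polynomial in its size. To our knowledge, this is an open problem (see [22]).

## 6 Conclusions

Ensembles of threshold rules with bounded predictions can always be written with almost polynomial weights. This limits what global optimization can gain over stagewise fitting. For the losses covered here, the training risk of any $k$-rule ensemble that is bounded on the data grid is reached by optimal rule boosting, up to a fixed tolerance, with $k^{O(\log\log k)}$ rules. An exponential advantage requires extreme predictions on some combination of observed feature values.

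The remaining gap is between a polynomial lower bound and an almost polynomial upper bound. In our proof, the factor $\log\log k$ arises only because the cost of Lemma 3.3 is paid separately at each scale of $\theta$. Since boosting needs only approximate representations, a polynomial bound on the number of rounds might be obtainable without solving the lattice problem.

## A Technical Results

*Proof of Theorem 5.2.* Let $m$ be a large multiple of $20$ and $M=2^{m/2}$. Draw $a_0,\dots,a_m$ independently and uniformly from $\{0,\dots,M-1\}$. For $z\in\{0,1\}^m$, let
$$v(z)=a_0+\sum_{j=1}^ma_jz_j,\qquad\tau(z)=\lfloor v(z)/M\rfloor\in\{0,\dots,m\}.$$
Set $y(z)=1$ if $v(z)\equiv1$, set $y(z)=-1$ if $v(z)\equiv0$, and set $y(z)=0$ otherwise, where congruences are modulo $M$. The residues of the $v(z)$ are uniform and pairwise independent.

The dataset consists of the inputs $(z,\tau(z))$ with $y(z)\ne0$, labeled by $y(z)$. It is fitted exactly by
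$$2a_0-1+2\sum_{j=1}^ma_jz_j-2M\sum_{s=0}^{m-1}\mathbf 1(\tau>s),$$
which has $k=2m+1$ rules.

A query is given by a subcube $Q$ for $z$ and an interval $A$ for $\tau$. Its label sum is
$$S=\sum_{z\in Q}\xi(z),\qquad\xi(z)=y(z)\,\mathbf 1(\tau(z)\in A).$$
To bound $E(S^2)$, let $z\ne z'$, say with $z_j=1$ and $z'_j=0$, and condition on all coefficients except $a_j$. Then $\xi(z')$ is fixed, and $v(z)$ is uniform on the $M$ consecutive integers starting at $v(z-e_j)$. Exactly one of these has residue $0$ and exactly one has residue $1$. Their contributions to $\xi(z)$ cancel unless $v(z-e_j)\equiv1$, in which case they sum to at most $1$ in absolute value. Therefore,
$$|E(\xi(z)\xi(z'))|\le\frac1M\,P\bigl(v(z-e_j)\equiv1,\ y(z')\ne0\bigr).$$
This is at most $1/M^2$ if $z$ and $z'$ are neighbors, and at most $2/M^3$ otherwise. Including the diagonal terms, we obtain
$$E(S^2)\le\frac{2\cdot2^m}{M}+\frac{m2^m}{M^2}+\frac{2\cdot4^m}{M^3}\le5M.$$
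Hence, $|S|>2^{0.45m}$ has probability at most $5\cdot2^{-0.4m}$.

If $Q$ fixes exactly $m/20$ variables, the number of data points in $Q$ has mean $2\cdot2^{0.45m}$, and its variance is at most its mean. It therefore exceeds $3\cdot2^{0.45m}$ with probability at most $2\cdot2^{-0.45m}$. In the same way, $n<M$ has probability at most $2/M$.

The binary entropy of $1/20$ is less than $0.287$. The number of pairs $(Q,A)$ in which $Q$ fixes at most $m/20$ variables is thus at most $(m+1)^2\,2^{0.337m}$. By the union bound, for large $m$ some choice of the coefficients avoids all of the above events for all of these pairs.

For this choice, every query that fixes at most $m/20$ variables of $z$ has $|S|\le2^{0.45m}$. Every other query lies within a subcube that fixes exactly $m/20$ variables, so it selects at most $3\cdot2^{0.45m}$ points. Since $n\ge M$, Lemma 5.1 applies with $\gamma=3\cdot2^{-m/20}$. Thus, at least $2^{m/20}/48$ rounds are required. $\square$
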